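# Following convex mean-field Langevin dynamics can cost exponentially many particles and steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under convexity, $W_1$-smoothness and a uniform log-Sobolev inequality, polynomially many particles approximate the equilibrium of the mean-field underdamped Langevin dynamics. We show that its trajectory can be far harder to approximate. Let $L$ be the smoothness constant, $\kappa$ the condition number and $\gamma=\theta\sqrt L$ the damping, with $\theta>0$ fixed. For large $\kappa$ and dimension $d\ge\kappa^{200}$, sampling the law at a certain intermediate time to constant total variation error requires $d^{\Omega(\kappa)}$ gradient evaluations in the worst case. This holds for every randomized algorithm, even one with infinitely many particles. The standard particle system also requires $d^{\Omega(\kappa)}$ particles, even in continuous time. Both exponents have the optimal order, and both lower bounds extend to the overdamped dynamics. When the first variations are strongly convex, the cost has a sharp transition in the damping: it is $d^{\Theta(\kappa)}$ for $\theta<\sqrt2$ and polynomial for $\theta\ge\sqrt2$.

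## 1 Introduction

Mean-field Langevin dynamics minimize an entropy regularized functional over probability measures, and they model the noisy training of wide two-layer networks. If the functional is convex and its proximal Gibbs measures satisfy a uniform log-Sobolev inequality (LSI), convergence is exponentially fast. This is known for the overdamped dynamics, MLD (Chizat, 2022; Nitanda et al., 2022), and for the underdamped dynamics, MULD (Chen et al., 2023).

An implementation replaces the law by $N$ particles and time by steps of length $h$. Fu and Wilson (2023) propose such a scheme for MULD, the $N$-particle underdamped Langevin algorithm (N-ULA), with damping $\gamma=\sqrt L$. They state a polynomial guarantee for its last iterate. Their argument compares the discrete and continuous processes over the whole run. They also ask which damping is best.

#### A summary of our work

It is natural to try to strengthen such guarantees from the last iterate to all times. This would justify using the mean-field equation as a description of training, and not only of its limit. We determine the cost of this strengthening under the assumptions and Gaussian initialization of Fu and Wilson. In the following statements $\theta=\gamma/\sqrt L$ is fixed, $\kappa$ is large and $d\ge\kappa^{200}$.

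1. Every algorithm needs $d^{\Omega(\kappa)}$ evaluations of the mean-field gradient to follow MULD in the worst case (Theorem 3.1). N-ULA needs $d^{\Omega(\kappa)}$ particles, whatever its stepsize (Theorem 3.2). The same bounds hold without momentum (Theorem 3.3).
2. On the same time scale, $d^{O(\kappa)}$ particles and steps suffice. For strongly convex first variations, the cost is polynomial exactly when $\theta\ge\sqrt2$ (Theorem 3.4 and Corollary 3.5).
3. No discretization error bound along the trajectory can be polynomial in the problem parameters. In particular, the path-space estimates in Appendix E of Fu and Wilson do not hold in general (Corollary 4.1). Our examples do not contradict the statements of their last-iterate theorems.

**Organization.** Section 2 gives the setting and earlier work. Section 3 states the results and explains the construction, and Section 4 draws consequences. Complete proofs are in the appendices.

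## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean and operator norms, and $\mathsf{TV}(\rho,\pi)=\sup_A|\rho(A)-\pi(A)|$. For $F:\mathcal P_2(\mathbb R^d)\to\mathbb R$, the first variation is $\frac{\delta F}{\delta\rho}$ and the intrinsic derivative is $D_\rho F=\nabla\frac{\delta F}{\delta\rho}$. The empirical measure of $\mathbf x=(x^1,\dots,x^N)$ is $\rho_{\mathbf x}$. Positive constants $c,C$ depend only on $\theta$ and may change from line to line.

### 2.2 Background

The underdamped dynamics is
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-D_\rho F(\mu_t^X,x_t)\,dt+\sqrt{2\gamma}\,dB_t,\tag{MULD}$$
where $\mu^X_t$ is the law of $x_t$. With $\underline t=h\lfloor t/h\rfloor$, its spacetime discretization is
$$dx^i_t=v^i_t\,dt,\qquad dv^i_t=-\gamma v^i_t\,dt-D_\rho F(\rho_{\mathbf x_{\underline t}},x^i_{\underline t})\,dt+\sqrt{2\gamma}\,dB^i_t.\tag{N-ULA}$$
We allow $h=0$, meaning $\underline t=t$. This gives the particle dynamics N-ULD. Replacing $\rho_{\mathbf x_{\underline t}}$ by the law of the discretized position gives the infinite-particle scheme MULA.

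The overdamped dynamics MLD is $dx_t=-D_\rho F(\mu^X_t,x_t)\,dt+\sqrt2\,dB_t$. Its particle scheme N-LA is obtained by freezing the drift in the same way. All positions and velocities start as independent $\mathcal N(0,I_d)$ vectors.

### 2.3 Definitions and assumptions

A measure $\pi$ satisfies LSI with constant $\alpha$ if $\mathrm{Ent}_\pi(f^2)\le\frac2\alpha\int|\nabla f|^2d\pi$ for all smooth $f$. We use the assumptions of Fu and Wilson, with their last three grouped together.

**Assumption 2.1 (Convexity).** $F$ is convex along mixtures.

**Assumption 2.2 (Smoothness).** For some $L\ge1$,
$$|D_\rho F(\rho,x)-D_\rho F(\rho',x')|\le L\big(W_1(\rho,\rho')+|x-x'|\big).$$

**Assumption 2.3 (LSI).** For every $\rho$, the measure $\hat\mu\propto\exp(-\frac{\delta F}{\delta\rho}(\rho,x)-\frac12|v|^2)$ satisfies LSI with constant $C_{\rm LSI}$. We put $\kappa=L/C_{\rm LSI}$.

**Assumption 2.4 (Growth).** $|D_\rho F(\rho,x)|\le L(1+|x|)$.

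**Assumption 2.5 (Moments and initial energy).** Up to absolute constants, every $\hat\mu$ has second moment at most $d$, and $F(\mu_0^X)$ and $\mathbb EF(\rho_{\mathbf x_0})$ are at most $Ld$.

**Definition 1.** The class $\mathcal C(L,d)$ consists of the functionals satisfying Assumptions 2.1–2.5 with $C_{\rm LSI}=1/14$, so that $\kappa=14L$. In the subclass $\mathcal C_{\rm sc}(L,d)$, every function $\frac{\delta F}{\delta\rho}(\rho,\cdot)$ is also $\frac14$-strongly convex.

**Definition 2.** A *$K$-step algorithm* chooses at most $K$ measures $\rho\in\mathcal P_2(\mathbb R^d)$, adaptively and possibly at random. For each one it receives $F(\rho)$ and the entire function $D_\rho F(\rho,\cdot)$. It then outputs a random point of $\mathbb R^d$. All other computation is free.

Run up to time $t$ with $h>0$, both MULA and N-ULA are $\lceil t/h\rceil$-step algorithms, for any $N$. The definition also covers higher-order integrators, adaptive stepsizes, weighted particles and multilevel methods.

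### 2.4 Related work

Polynomial particle bounds under convexity and LSI compare the particles with the *equilibrium* (Chen et al., 2022, 2023; Suzuki et al., 2023; Nitanda et al., 2025). In particular, Kook et al. (2024) show that $O(\kappa d/\epsilon^2)$ particles suffice at stationarity.

The closest result on the *trajectory* is Theorem 2.3 of Chen et al. (2023). Under an additional third-derivative condition, it bounds the particle error by the smaller of two quantities. One grows exponentially in time, and the other is useful only after mixing. This leaves open whether a large error can occur in between. Arnese and Lacker (2026) obtain the sharp rate in $N$ for smooth overdamped systems. Their constants grow exponentially in time unless the drift is displacement monotone and the interaction is weak.

Recent lower bounds for Langevin discretizations concern the equilibrium accuracy of specified schemes (Bou-Rabee, 2026; Chen et al., 2026). We know of no earlier superpolynomial lower bound for following the dynamics under Assumptions 2.1–2.3.

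Several ingredients of our proofs are known:

- Synchronous coupling contracts kinetic Langevin dynamics at large damping (Cheng et al., 2018; Dalalyan and Riou-Durand, 2020). Monmarché (2020) shows that a damping condition is necessary for such contraction. Our upper bound uses this coupling.
- A rotating coefficient matrix can destabilize a linear system (Markus and Yamabe, 1960).
- Hiding a small bump is a standard device in oracle complexity (Nemirovski and Yudin, 1983).
- Abrams and Lloyd (1998) used nonlinear amplification of tiny differences between states as a source of computational power.

The new step is to build such an amplifier within Assumptions 2.1–2.5, so that it moves the law without spreading it.

## 3 The cost of following the dynamics

### 3.1 Complexity analysis

**Theorem 3.1 (Number of steps).** *Fix $\theta>0$. There are $c,L_0>0$ such that the following holds for $L\ge L_0$, $d\ge L^{200}$ and $\gamma=\theta\sqrt L$. There exist a finite family $\mathcal H\subset\mathcal C(L,d)$ and a time $t_*\le\gamma\log d$ such that every $K$-step algorithm with $K\le d^{c\kappa}$ satisfies*
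$$\max_{F\in\mathcal H}\ \mathsf{TV}\big(\mathrm{Law}(\text{output}),\mu^X_{t_*}\big)\ge\tfrac13 .$$
*If $\theta<\sqrt2$, then $\mathcal H\subset\mathcal C_{\rm sc}(L,d)$.*

**Theorem 3.2 (Number of particles).** *In the setting of Theorem 3.1, for every $F\in\mathcal H$, every $N\le d^{c\kappa}$ and every $h\ge0$, N-ULA satisfies*
$$\mathsf{TV}\big(\mathrm{Law}(x^1_{t_*}),\mu^X_{t_*}\big)\ge\tfrac13 .$$

**Theorem 3.3 (Overdamped dynamics).** *There are absolute constants $c,L_0$ such that, for $L\ge L_0$ and $d\ge L^{200}$, the two displayed bounds hold for MLD and N-LA, with some finite $\mathcal H\subset\mathcal C(L,d)$ and some $t_*\le\log d$.*

**Theorem 3.4 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma=\theta\sqrt L$ and $t\ge1/\sqrt L$. Put $m^2=\sup_{s\le t}\mathbb E(L|x_s|^2+|v_s|^2)$ along MULD. The total variation distance between the path laws on $[0,t]$ of MULD and of one N-ULA particle is at most*
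$$C\Lambda\,(\sqrt L\,t)^{3/2}\,m\,\big(\sqrt L\,h+N^{-1/2}\big),\qquad\Lambda=e^{C\sqrt Lt}.$$
*If $\theta\ge\sqrt2$ and every $\frac{\delta F}{\delta\rho}(\rho,\cdot)$ is convex, the bound holds with $\Lambda=1$.*

**Corollary 3.5.** *Fix $\theta$, and let $L\ge L_0$, $d\ge L^{200}$ and $\epsilon\in(0,1)$. For $F\in\mathcal C(L,d)$, N-ULA follows MULD on $[0,\gamma\log d]$ to total variation error $\epsilon$ with $d^{C\kappa}/\epsilon^2$ particles and $d^{C\kappa}/\epsilon$ steps. For $F\in\mathcal C_{\rm sc}(L,d)$ and $\theta\ge\sqrt2$, it suffices to use $\widetilde O(\kappa^5d/\epsilon^2)$ particles and $\widetilde O(\kappa^{7/2}d^{1/2}/\epsilon)$ steps.*

| Class | Damping $\gamma=\theta\sqrt L$ | Particles (N-ULA) | Steps (best algorithm) |
|---|---|---|---|
| $\mathcal C(L,d)$ | any fixed $\theta$ | $d^{\Theta(\kappa)}$ | $d^{\Theta(\kappa)}$ |
| $\mathcal C_{\rm sc}(L,d)$ | fixed $\theta<\sqrt2$ | $d^{\Theta(\kappa)}$ | $d^{\Theta(\kappa)}$ |
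| $\mathcal C_{\rm sc}(L,d)$ | fixed $\theta\ge\sqrt2$ | $\widetilde O(\kappa^5d)$ | $\widetilde O(\kappa^{7/2}d^{1/2})$ |

*Table 1: Worst-case cost of total variation error $1/4$ at times $t\le\gamma\log d$, for $L\ge L_0$ and $d\ge L^{200}$.*

### 3.2 Proof sketches

Rescale so that the smoothness constant is $1$, and write $x=(w,y,u)\in\mathbb R^{d-3}\times\mathbb R^2\times\mathbb R$. The hard functionals have the form
$$F(\rho)=\int V\,d\rho+\Psi\Big(\int\phi\,d\rho,\int u\,d\rho\Big),$$
with $\Psi$ convex on $\mathbb R^2$. Each block of coordinates has one role.

**The clock $w$.** This block relaxes slowly in a quadratic well. Its norm is concentrated, so every particle can read the time from its own position for a duration of order $\kappa\log d$.

**The amplifier $y$.** In this plane $V$ is locally a quadratic form with eigenvalues $a$ and $b$, whose axes rotate with the clock. The interaction adds a second spring of stiffness $b$, which acts only on the mean. Individual fluctuations therefore see the stiffnesses $(a,b)$, while the mean sees $(a,2b)$.

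We choose the rotation speed so that the first system is stable and the second is unstable. The cloud then stays narrow while its displacement grows by a factor $d^{\Omega(\kappa)}$. Our choice has $a>0$ when $\theta<\sqrt2$. Otherwise we take $a<0$, and the LSI survives because the nonconvex region is far from equilibrium.

**The trigger $u$.** The mean of $u$ crosses $[0,1/4]$ early in the run. In one of $d^{\Omega(\kappa)}$ subintervals we hide a tiny push on $y$, of either sign. The exact dynamics crosses every subinterval and amplifies the push. An algorithm with few steps misses the subinterval, and a system with few particles cannot distinguish the push from its own noise.

### 3.3 Discussion of the complexity results

Since $C_{\rm LSI}$ is constant, the horizon $\gamma\log d$ has the order $(\sqrt L/C_{\rm LSI})\log d$. This is the mixing time scale used by Fu and Wilson, so the hard time lies within an ordinary run.

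For $F\in\mathcal C_{\rm sc}(L,d)$, the potential $NF(\rho_{\mathbf x})$ is smooth and strongly convex. The equilibrium can therefore be sampled at polynomial cost (Kook et al., 2024). For $\theta<\sqrt2$, the same functionals have an intermediate law that costs $d^{\Theta(\kappa)}$.

## 4 Applications of the lower bounds

### 4.1 Path-space discretization estimates

For $\gamma=\sqrt L$, Appendix E of Fu and Wilson asserts bounds on the path-space KL divergence between MULD and MULA, and between one particle of N-ULD and of N-ULA. For fixed $L$ and $C_{\rm LSI}$ and small $h$, both bounds are $O(h^2td)$ on $[0,t]$, uniformly in $N$.

**Corollary 4.1.** *Let $\gamma=\sqrt L$ with $L$ sufficiently large, and let $d\ge L^{200}$, $h=1/d$ and $t\ge\gamma\log d$. For some $F\in\mathcal C_{\rm sc}(L,d)$, the KL divergence between the path laws of MULD and MULA on $[0,t]$ is at least $1/8$, in either order. For each sufficiently large $N$, the same statement holds for one particle of N-ULD and of N-ULA.*

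*Proof.* Take $L$ so large that $c\kappa\ge2$. Both schemes reach $t_*$ within $d^{c\kappa}$ steps, so each has error at least $1/3$ for some $F\in\mathcal H$. By Theorem 3.4 with $h=0$, N-ULD has error at most $1/12$ on all of $\mathcal H$ once $N$ is large. In both comparisons, the marginals at $t_*$ are therefore at distance at least $1/4$. Data processing and Pinsker's inequality finish the proof. ∎

At $t$ of order $\gamma\log d$, the asserted bounds tend to zero as $d\to\infty$, so they fail. The difficulty is in the use of Girsanov's theorem. The drift of MULA contains its own law, whereas the calculation inserts the law of MULD. Similarly, the marginal drift of one particle involves the conditional law of the others, which differs between the two systems. These differences are what the amplifier enlarges.

### 4.2 Uniform-in-time propagation of chaos

**Corollary 4.2.** *Fix $\theta,q,s>0$. For every sufficiently large $L$, there is no constant $B=B(L,\theta,q,s)$ such that N-ULD satisfies*
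$$\sup_{t\ge0}\mathsf{TV}\big(\mathrm{Law}(x^1_t),\mu_t^X\big)\le B\,d^qN^{-s}$$
*for all $d$, $N$ and $F\in\mathcal C(L,d)$. The same holds for the overdamped particle dynamics.*

*Proof.* Choose $L$ with $cs\kappa>q$. Put $N=\lfloor d^{c\kappa}\rfloor$ in Theorem 3.2 or 3.3 and let $d\to\infty$. ∎

Thus the equilibrium rate $\sqrt{d/N}$ does not extend to all times, even with an arbitrary dependence on $\kappa$.

### 4.3 The choice of damping

On $\mathcal C_{\rm sc}(L,d)$, raising $\gamma$ from $\sqrt L$ to $\sqrt{2L}$ lowers the worst-case cost of following the dynamics from $d^{\Theta(\kappa)}$ to a polynomial. No smaller fixed multiple of $\sqrt L$ does this. The factor $2$ appears because the two arguments of $D_\rho F$ can each contribute curvature $L$.

## 5 Discussion

Under the standard convexity and LSI assumptions, polynomial guarantees cannot be extended from the equilibrium to the whole trajectory. We identified the order of the exponent and, for strongly convex first variations, the exact damping threshold.

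Our construction uses high dimension to make the clock accurate, and we have not optimized the exponent $200$. The fixed-dimensional problem remains open here, as do regimes in which $\theta$ varies with $\kappa$. We also do not decide whether the last-iterate rates stated for N-ULA hold by another argument. Finally, it would be useful to know whether this amplification occurs for common network or kernel objectives.

## A Supplementary background

**Rescaling.** Multiply positions by $\sqrt L$. Multiply time by $\sqrt L$ for MULD and by $L$ for MLD. In the new units:

- the smoothness constant is $1$ and the damping is $\theta$;
- the initial position has law $\mathcal N(0,LI_d)$;
- Assumption 2.4 reads $|D_\rho F|\le\sqrt L+|x|$;
- spatial LSI and strong convexity constants are divided by $L$.

We use these units until Section E.3.

**A common notation for both dynamics.** Let $p(s)=s^2+\theta s$ for MULD. For MLD let $p(s)=s$ and set $\theta=1$. With $\mathsf D=p(\partial_t)$, both equations read
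$$\mathsf Dx+\text{force}=\sqrt{2\theta}\,\dot B.$$
Processes that we compare pathwise share their noise and initial data. Their differences therefore solve ordinary differential equations with zero data. We write $\|Y\|=|Y|+|Y'|$ for MULD and $\|Y\|=|Y|$ for MLD.

**Parameters.** Put
$$n=d-3,\quad\alpha=\frac1{2L},\quad T=\frac{\theta L\log d}{200},\quad r=d^{1/50},\quad\Delta=d^{-1/100},\quad\eta=d^{-1/10},\quad\zeta=d^{-1/7}.$$
Throughout the lower bound, $L$ is large in terms of $\theta$. The symbol $o(1)$ refers to $L\to\infty$, uniformly in $d\ge L^{200}$. We have
$$1\le T\le d^{1/100},\qquad r\zeta\le\eta=o(\alpha),\qquad\eta T^2=o(1),\qquad Tr^2\zeta=o(1).\tag{1}$$

## B Helpful lemmas

**Lemma 1 (Stable fluctuations, unstable mean).** *There are $a\in(-1,1)$, $b\in(0,1)$ and $\omega,\lambda>0$, depending only on $p$, with the following properties. Put*
$$e(t)=(-\sin\omega t,\cos\omega t),\qquad H(t)=aI+(b-a)\,e(t)e(t)^{\mathsf T}.$$

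*(i) The equation $\mathsf DY+HY=0$ is uniformly exponentially stable. In particular, if $\mathsf DY+HY=\xi$ with zero data, then*
$$\|Y(t)\|\le C\int_0^te^{-c(t-s)}|\xi(s)|\,ds.$$

*(ii) If $\mathsf DY+(H+b\,ee^{\mathsf T})Y=-\sigma e$ with zero data and scalar $\sigma$, then*
$$c\,\Big|\int_0^te^{\lambda(t-s)}\sigma(s)\,ds\Big|\le\|Y(t)\|\le C\int_0^te^{\lambda(t-s)}|\sigma(s)|\,ds.$$

*For MULD with $\theta<\sqrt2$, one can take $a>0$.*

*Proof.* Let $\mathsf J$ be the rotation by $\pi/2$ and write $Y=e^{\omega t\mathsf J}z$. The two operators become
$$p(\partial_t+\omega\mathsf J)+\mathrm{diag}(a,k),$$
with $k=b$ in (i) and $k=2b$ in (ii). They have constant coefficients. Let $P_k(s)$ be the determinant of the symbol.

For MLD, $P_k(s)=(s+a)(s+k)+\omega^2$. Take $a=-\frac14$, $b=\frac34$ and $\omega=\frac12$. Then $P_b=(s+\frac14)^2$, while $P_{2b}=s^2+\frac54s-\frac18$ has one root of each sign.

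For MULD, $p(s+\omega\mathsf J)=(p(s)-\omega^2)I+\omega(2s+\theta)\mathsf J$. For $a<\omega^2$ this gives
$$P_k=p^2+(a+k+2\omega^2)\,p+(\omega^2-a)(k_*-k),\qquad k_*=\omega^2+\frac{\omega^2\theta^2}{\omega^2-a}.$$
We choose the parameters in two cases.

- If $\theta<\sqrt2$, take $a=\omega^4$ with $\omega\in(0,1)$ so small that $k_*<2$. Then take $b\in(k_*/2,\min\{k_*,1\})$.
- If $\theta\ge\sqrt2$, take $a=-\frac14$ and $b=\frac34$, and choose $\omega$ by continuity so that $k_*=1$.

In both cases $a+b>0$ and $b<k_*<2b$.

If $\operatorname{Re}s\ge0$, then
$$(\operatorname{Im}p(s))^2\ge\theta^2(\operatorname{Im}s)^2\ge-\theta^2\operatorname{Re}p(s).\tag2$$
Regard $P_b$ as a quadratic in $p$. Its coefficients are positive, so any real root is negative. A nonreal root satisfies
$$(\operatorname{Im}p)^2=\omega^2\theta^2-2\omega^2(a+b)-\tfrac14(a-b)^2<\tfrac{\theta^2}2(a+b+2\omega^2)=-\theta^2\operatorname{Re}p.$$
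Both possibilities violate (2), so every zero $s$ of $P_b$ has negative real part. The quadratic $P_{2b}$ has one root $p$ of each sign. It therefore has exactly one zero $s=\lambda$ in the closed right half-plane, and this zero is positive and simple.

For both dynamics, this proves (i) and the upper bound in (ii).

For the lower bound, write the rotated system as $Z'=\mathsf AZ+\sigma\mathsf b$. The $z_1$-component of $(s-\mathsf A)^{-1}\mathsf b$ is $-\omega p'(s)/P_{2b}(s)$, which has a pole at $\lambda$. Hence the left eigenvector $\mathsf l$ for $\lambda$ satisfies $\mathsf l\cdot\mathsf b\ne0$. The claim follows from
$$\mathsf l\cdot Z(t)=(\mathsf l\cdot\mathsf b)\int_0^te^{\lambda(t-s)}\sigma(s)\,ds.\qquad∎$$

Let $A(t)$ solve $\mathsf DA+\alpha A=0$ with $A(0)=1$, and with $A'(0)=0$ for MULD. Define
$$R(t)=\sqrt{1-A(t)^2/2},\qquad\varrho(w)=\frac{|w|}{\sqrt{2Ln}}\quad(w\in\mathbb R^n).$$

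**Lemma 2 (Clock).** *The impulse response of $\mathsf D+\alpha$ is bounded by $C$. There are smooth functions $\tau:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to[0,1]$ such that:*

*(i) their gradients are bounded by $\zeta$ and their Hessians by $\zeta^2$;*

*(ii) $g$ is supported in $\{\frac12\le\varrho\le1-\Delta/10\}$;*

*(iii) if $t\in[0,T]$ and $|\varrho(w)-R(t)|\le2d^{-1/3}$, then $g=1$ near $w$ and $|\tau(w)-t|\le\eta$.*

*Proof.* For MULD, let $\lambda_1<\lambda_2$ be the roots of $s^2-\theta s+\alpha$. For large $L$ they satisfy $0<\lambda_1\le1/(\theta L)$ and $\theta/2\le\lambda_2-\lambda_1\le\theta$. The impulse response is
$$G(t)=\frac{e^{-\lambda_1t}-e^{-\lambda_2t}}{\lambda_2-\lambda_1},$$
and $A=e^{-\lambda_1t}+\lambda_1G$. For MLD, put $\lambda_1=\alpha$, so that $G=A=e^{-\lambda_1t}$. In both cases,
$$A'=-\alpha G,\qquad e^{-\lambda_1t}\le A\le1,\qquad c\,e^{-\lambda_1t}\min\{t,1\}\le G\le C.$$
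Since $e^{-2\lambda_1T}\ge\Delta$, on $[0,T]$ we obtain
$$2^{-1/2}\le R\le1-\Delta/4,\qquad C\ge R'\ge c\alpha\Delta\min\{t,1\}\ge d^{-1/50}\min\{t,1\}.$$
Thus $|t-t'|\ge\eta$ implies $|R(t)-R(t')|\ge d^{-1/50}\eta^2/2>3d^{-1/3}$.

Extend the inverse of $R|_{[0,T]}$ to $\mathbb R$ by the constants $0$ and $T$. Mollify it at radius $d^{-1/3}$ to obtain $\Theta$, and put $\tau=\Theta\circ\varrho$. The last inequality gives (iii) for $\tau$. Moreover $|\Theta'|\le CTd^{1/3}$ and $|\Theta''|\le CTd^{2/3}$, and $\Theta$ is constant on $(-\infty,\frac12]$. Where $\varrho\ge\frac12$, we have $|\nabla\varrho|\le n^{-1/2}$ and $|\nabla^2\varrho|\le1/n$. Hence
$$|\nabla\tau|\le CTd^{-1/6}\le\zeta,\qquad|\nabla^2\tau|\le CTd^{-1/3}\le\zeta^2.$$

Finally take $g=g_0\circ\varrho$, where $g_0$ equals $1$ on $[\frac23,1-\Delta/5]$, is supported in $[\frac12,1-\Delta/10]$, and satisfies $|g_0'|\le C/\Delta$ and $|g_0''|\le C/\Delta^2$. ∎

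Let $\hat w$ and $\hat y$ be the Gaussian processes driven by the forces $\alpha\hat w$ and $H(t)\hat y$.

**Lemma 3 (Good event).** *The event*
$$\mathcal G=\Big\{\sup_{t\le T}|\hat y_t|\le r/8,\quad\sup_{t\le T}|\varrho(\hat w_t)-R(t)|\le d^{-1/3}\Big\}$$
*satisfies $\mathbb P(\mathcal G^c)\le\exp(-d^{1/40})$.*

*Proof.* Each coordinate of $\hat w$ has initial variance $L$ and stationary variance $2L$. For MULD the initial velocity already has its stationary law. The initial position enters $\hat w_t$ with coefficient $A(t)$, so $\hat w_t\sim\mathcal N(0,2LR(t)^2I_n)$. Together with Lemma 1(i), this comparison with stationarity shows that the full state $Z_t$ of $(\hat w,\hat y)$ is a centered Gaussian vector with covariance at most $CL\,I$.

Take a grid of mesh $d^{-3}$. At a grid time $s$, Gaussian concentration gives
$$|\hat y_s|\le r/16,\qquad|\varrho(\hat w_s)-R(s)|\le\tfrac12d^{-1/3},\qquad|Z_s|\le d,$$
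outside probability $Ce^{-cr^2/L}+Ce^{-cd^{1/3}}$. On the following grid cell, $\sup_t|B_t-B_s|\le d^{-1/2}$ outside probability $4de^{-d/2}$.

The state solves a linear equation with bounded coefficients. On these events, Grönwall's inequality therefore gives $|Z_t-Z_s|\le Cd^{-1/2}$ throughout the cell. Since $R$ is $C$-Lipschitz and $r^2/L\ge d^{7/200}$, a union bound over at most $d^4$ cells finishes the proof. ∎

**Lemma 4 (LSI under a remote perturbation).** *Let $\nu_0$ satisfy LSI with constant $\alpha$. Let $U$ be smooth and supported in a closed set $\mathcal A$. Suppose that $\nu_0(\mathcal A)\le e^{-\Gamma}$, where*
$$\Gamma\ge100\big(1+\sup|U|+\sup|\nabla U|^2/\alpha\big).$$
*Then $\nu=Z^{-1}e^{-U}\nu_0$ satisfies LSI with constant $\alpha/7$, and $\frac12\le Z\le2$.*

*Proof.* We have $1-e^{-\Gamma}\le Z\le1+e^{\sup|U|-\Gamma}$. Given $f$, put $\tilde f=f(e^{-U}/Z)^{1/2}$ and
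$$\mathcal E=\frac1\alpha\int|\nabla f|^2d\nu,\qquad P=\int f^2d\nu,\qquad P_{\mathcal A}=\int_{\mathcal A}f^2d\nu.$$
The product rule gives
$$\frac1\alpha\int|\nabla\tilde f|^2d\nu_0\le2\mathcal E+\frac{\Gamma P_{\mathcal A}}{200},\tag3$$
so $\mathrm{Ent}_{\nu_0}(\tilde f^2)\le4\mathcal E+\Gamma P_{\mathcal A}/100$.

The entropy inequality with test function $\Gamma\mathbf 1_{\mathcal A}$ gives $\Gamma P_{\mathcal A}\le\mathrm{Ent}_{\nu_0}(\tilde f^2)+P\log2$. Hence $\Gamma P_{\mathcal A}\le5\mathcal E+P$, and
$$\mathrm{Ent}_\nu(f^2)=\mathrm{Ent}_{\nu_0}(\tilde f^2)+\int f^2(U+\log Z)\,d\nu\le4\mathcal E+\frac{\Gamma P_{\mathcal A}}{50}+P\log2\le5\mathcal E+P.$$

Next subtract a constant from $f$ so that $\int\tilde f\,d\nu_0=0$. The Poincaré inequality for $\nu_0$ and (3) give $P\le2\mathcal E+(5\mathcal E+P)/200$. Therefore $\mathrm{Var}_\nu f\le3\mathcal E$ for every $f$.

Rothaus' lemma (Bakry et al., 2014, Lemma 5.1.4) states that
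$$\mathrm{Ent}_\nu(f^2)\le\mathrm{Ent}_\nu\big((f-\nu f)^2\big)+2\,\mathrm{Var}_\nu f.$$
By the two preceding estimates, the right side is at most $14\mathcal E$. ∎

## C Verification of assumptions

### C.1 The hard family

Fix a small constant $\iota>0$, depending only on $a$ and $b$. Choose three smooth functions.

- Let $\chi:\mathbb R^2\to[0,1]$ be radial, compactly supported and equal to $1$ on the unit disc, with $|y||\nabla\chi|+|y|^2|\nabla^2\chi|\le\iota$. A slowly varying function of $\log|y|$ has these properties.
- Let $\ell:\mathbb R\to\mathbb R$ be even, with $0\le\ell''\le1$, $|\ell'|\le2$ and $\ell(z)=z^2/2$ on $[-1,1]$.
- Let $\beta\ge0$ be nonzero and compactly supported in $(0,1)$.

For $x=(w,y,u)\in\mathbb R^n\times\mathbb R^2\times\mathbb R$, define
$$W=\tfrac12\,g(w)\chi(y/r)\,y^{\mathsf T}\big(H(\tau(w))-\tfrac12I\big)y,\qquad\phi=g(w)\chi(y/r)\,e(\tau(w))\cdot y,$$
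$$V=\tfrac\alpha2|w|^2+\tfrac14|y|^2+\tfrac14(u-1)^2+W.$$

Let $M=\lceil e^{\lambda T/5}\rceil$. Then $M^{1/4}\ge d^{c\kappa}$, and $M\ge d^2$ for large $L$. For $1\le j\le M$, the function
$$\beta_j(z)=M^{-3}\beta(4Mz-j+1)$$
is supported in $I_j=(\frac{j-1}{4M},\frac j{4M})$. It satisfies $|\beta_j'|\le CM^{-2}$ and $|\beta_j''|\le CM^{-1}$. Put
$$\Psi_{j,\pm}(q,z)=br^2\,\ell\Big(\frac{q\pm\beta_j(z)}r\Big)+\tfrac12\ell(z),$$
$$F_{j,\pm}(\rho)=\int V\,d\rho+\Psi_{j,\pm}\Big(\int\phi\,d\rho,\int u\,d\rho\Big).$$
Let $F_0$ be the same functional with $\beta_j$ replaced by $0$. Since $V$ is even in $y$ and $\phi$ is odd, the reflection $y\mapsto-y$ exchanges $F_{j,+}$ and $F_{j,-}$.

### C.2 Verification of Assumptions 2.1–2.5

Write $\Psi=\Psi_{j,\pm}$. We have $|\partial_1\Psi|\le2r$ and $|\partial_2\Psi|\le2$. The first variation is
$$\Big[\tfrac\alpha2|w|^2+\tfrac14|y|^2+\tfrac14(u-1)^2+u\,\partial_2\Psi\Big]+U,\qquad U=W+\phi\,\partial_1\Psi,\tag4$$
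where the derivatives of $\Psi$ depend on $\rho$ but not on $x$. On the support of $U$ we have $|y|\le Cr$. Also $|\phi|\le Cr$, $|U|\le Cr^2$ and $|\nabla U|\le Cr$.

**Convexity.** Direct differentiation gives
$$\nabla^2\Psi=b\,\ell''\Big(\frac{q\pm\beta_j}r\Big)\,(1,\pm\beta_j')^{\otimes2}+\Big(\tfrac12\ell''(z)\pm\beta_j''\,\partial_1\Psi\Big)(0,1)^{\otimes2}.$$
Since $\ell''=1$ on $I_j$ and $r/M=o(1)$,
$$0\preceq\nabla^2\Psi\preceq\big(\max\{b,\tfrac12\}+o(1)\big)I.$$
In particular $F_{j,\pm}$ is convex.

**Smoothness.** The choice of $\chi$ gives $|\nabla_y\phi|\le1+\iota$ and $|\nabla_y^2\phi|\le2\iota/r$. It also gives
$$\nabla_y^2U=g\chi\,(H-\tfrac12I)+O(\iota),$$
with an absolute implied constant. By Lemma 2 and (1), the quantities $\nabla_w\phi$, $\nabla_w\nabla_yU$ and $\nabla_w^2U$ are $O(\eta)=o(\alpha)$. The Hessian of (4) is therefore
$$\mathrm{diag}\Big(\alpha I_n,\ \ g\chi H+\tfrac12(1-g\chi)I_2+O(\iota),\ \ \tfrac12\Big)+o(\alpha).$$
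The eigenvalues of $H$ are $a$ and $b$. For small $\iota$ the Hessian has norm at most $1$. If $a>0$, it is also at least $\frac\alpha2I$, which is $\frac14$-strong convexity in the original units.

The gradients of $\phi$ and $u$ are orthogonal, so the map $(\phi,u)$ is $(1+\iota+o(1))$-Lipschitz. Hence the $W_1$-Lipschitz constant of $D_\rho F$ is at most
$$(1+\iota+o(1))^2\big(\max\{b,\tfrac12\}+o(1)\big)\le1.$$

**LSI.** The bracket in (4) defines a Gaussian measure $\nu_0$ with LSI constant $\alpha$. The function $U$ is supported in $\mathcal A=\{\varrho\le1-\Delta/10\}$, and
$$\nu_0(\mathcal A)\le e^{-cn\Delta^2}\le e^{-\sqrt d}.$$
Since $Lr^2=o(\sqrt d)$, Lemma 4 applies with $\Gamma=\sqrt d$. In the original units the LSI constant is $L\alpha/7=1/14$. Taking the product with the Gaussian velocity preserves it.

**Growth.** The gradient of the bracket in (4) has norm at most $|x|/2+3$. On the support of $U$ we have $|x|\ge\sqrt{Ln/2}$, so $|\nabla U|\le Cr\le|x|/2$. Thus $|D_\rho F|\le\sqrt L+|x|$.

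**Moments and initial energy.** Under the proximal Gibbs measure $\nu$, the coordinate $u$ is Gaussian with bounded mean and variance. Off the support of $U$ we have $\nu\le2\nu_0$, and on it $|w|^2+|y|^2\le3Ld$. The second moment of $\nu$ is therefore $O(Ld)$, which is $O(d)$ in the original units.

Finally, $F(\rho)\le Cr^2+2\int(1+|x|^2)\,d\rho$. This gives both initial energy bounds.

## D Continuous-time results

**Proposition D.1 (Amplification).** *There is $c_0>0$ with the following property. For each $j$ there exist an interval $S_j\subset[0,T]$ of length $c_0$ and a unit vector $\mathbf n_j\in\mathbb R^2$ such that the mean-field dynamics of $F_{j,\pm}$ satisfies*
$$\mathbb P(\pm\,\mathbf n_j\cdot y_t>0)\ge1-\exp(-d^{1/40})\qquad\text{for all }t\in S_j.$$

*Proof.* By reflection it suffices to treat $F_{j,+}$. Define the deterministic functions
$$z(t)=\mathbb Eu_t,\qquad\sigma(t)=\beta_j(z(t))\ge0,\qquad f(t)=\partial_1\Psi\big(\mathbb E\phi(w_t,y_t),z(t)\big).$$
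The pair $(w,y)$ moves in the potential $V+f(t)\phi$. Let $(w^\circ,y^\circ)$ move in the potential $V$, with the same noise and initial data. By symmetry, $\mathbb E\phi(w_t^\circ,y_t^\circ)=0$.

Let $Y$ solve $\mathsf DY+HY=-fe$ with zero data, and put $\mathcal I(t)=\int_0^t|f|$. Lemma 1(i) and $|f|\le2r$ give
$$|Y(t)|\le C\,\mathcal I(t),\qquad|Y(t)|+|Y'(t)|\le Cr.\tag5$$
Let $t_j$ be the first time at which $|Y|=r/2$, or $T$ if there is no earlier such time.

**Step 1: the trigger fires.** As long as $|z|\le1$, taking expectations in the equation for $u$ gives
$$\mathsf Dz+z=\tfrac12-f\beta_j'(z)=\tfrac12+o(1),$$
with zero data. The solution $z_0$ without the error term tends to $\frac12$. It is nonnegative, since $|z_0-\frac12|\le\frac12$ by dissipation of energy. Hence $z$ reaches $\frac14$ at some time $t_0\le C$, and $|z'|\le C$ until then. It follows that
$$\int_0^Te^{-\lambda t}\sigma(t)\,dt\ge c\int_0^{t_0}\beta_j(z)\,z'\,dt=c\int\beta_j\ge cM^{-4}.\tag6$$

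**Step 2: the particles stay in the quadratic region.** We claim that on $\mathcal G$, for $t\le t_j$,
$$|w_t-\hat w_t|\le1,\qquad|y_t-\hat y_t-Y(t)|\le r/8.\tag7$$
Up to the first time either bound is attained, we have $|y_t|\le3r/4$ and $|\varrho(w_t)-R(t)|\le2d^{-1/3}$. Both cutoffs then equal $1$ locally, and $\tau=\tau(w_t)$ satisfies $|\tau-t|\le\eta$. The forces on $y$ and $w$ are, respectively,
$$H(\tau)y+f\,e(\tau),\qquad\alpha w+\nabla\tau(w)\Big(\tfrac12y^{\mathsf T}H'(\tau)y+f\,e'(\tau)\cdot y\Big).\tag8$$
Consequently
$$|(\mathsf D+\alpha)(w-\hat w)|\le Cr^2\zeta,\qquad|(\mathsf D+H(t))(y-\hat y-Y)|\le C\eta r.$$
By Lemmas 1 and 2, the left sides of (7) are at most $CTr^2\zeta=o(1)$ and $C\eta r=o(r)$. Neither bound can be attained, which proves the claim. The same argument applies to $(w^\circ,y^\circ)$, with $f$ and $Y$ replaced by $0$.

**Step 3: the response is linear, with a small relative error.** Put
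$$\delta w=w-w^\circ,\qquad\delta y=y-y^\circ,\qquad\tau^\circ=\tau(w^\circ),\qquad\mathcal D=|\delta w|+|\delta y-Y|.$$
On $\mathcal G$ and for $t\le t_j$, formula (8) gives
$$(\mathsf D+H(t))(\delta y-Y)=-\big(H(\tau)-H(t)\big)\delta y-\big(H(\tau)-H(\tau^\circ)\big)y^\circ-f\big(e(\tau)-e(t)\big),$$
$$|(\mathsf D+\alpha)\delta w|\le C\big(r^2\zeta^2|\delta w|+r\zeta|\delta y|+r\zeta|f|\big).$$
We have $|\tau-\tau^\circ|\le\zeta|\delta w|$. By (1) and (5), both right sides are bounded in norm by $C\eta(\mathcal D+\mathcal I+|f|)$. Therefore
$$\mathcal D(t)\le C\eta\int_0^t\mathcal D+C\eta T\,\mathcal I(t).$$
Since $\mathcal I$ is nondecreasing and $\eta T\le1$, Grönwall's inequality yields $\mathcal D\le C\eta T\,\mathcal I$. Hence, on $\mathcal G$,
$$\begin{aligned}\phi(w,y)-\phi(w^\circ,y^\circ)-e(t)\cdot Y&=e(\tau)\cdot(\delta y-Y)+\big(e(\tau)-e(t)\big)\cdot Y+\big(e(\tau)-e(\tau^\circ)\big)\cdot y^\circ\\&=O(\eta T\,\mathcal I).\end{aligned}$$

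Off $\mathcal G$ we use only that $\nabla V$ and $\phi$ are $C$-Lipschitz. Grönwall's inequality bounds the same left side by $Ce^{CT}\mathcal I$. By Lemma 3 and (1), $e^{CT}\mathbb P(\mathcal G^c)\le\eta$. Taking expectations gives
$$\mathbb E\phi(w_t,y_t)=e(t)\cdot Y(t)+\mathrm{err}(t),\qquad|\mathrm{err}(t)|\le C\eta T\,\mathcal I(t)\qquad(t\le t_j).\tag9$$
The error is proportional to the accumulated input $\mathcal I$. This is what allows an exponentially small seed.

**Step 4: the mean grows.** By (7) and Lemma 3, $|\mathbb E\phi+\sigma|\le3r/4+o(1)\le r$ for $t\le t_j$. In this range $\ell$ is quadratic, so
$$f=b\,(e\cdot Y+\sigma+\mathrm{err}),\qquad\mathsf DY+(H+b\,ee^{\mathsf T})Y=-b\,(\sigma+\mathrm{err})\,e.$$
Put
$$\Sigma(t)=\int_0^te^{-\lambda s}\sigma\,ds,\qquad E(t)=\int_0^te^{-\lambda s}|\mathrm{err}|\,ds.$$
The upper bound of Lemma 1(ii) gives $|Y|\le Ce^{\lambda t}(\Sigma+E)$. Integrating the formula for $f$ then gives $\mathcal I\le Ce^{\lambda t}(\Sigma+E)$.

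Inserting this in (9) yields $E\le C\eta T^2(\Sigma+E)$, so $E\le\Sigma/2$ by (1). The lower bound of Lemma 1(ii) now shows that
$$\|Y(t)\|\ge c\,e^{\lambda t}\,\Sigma(t)\qquad(t\le t_j).$$
If $t_j=T$, then (6) gives $\|Y(T)\|\ge ce^{\lambda T}M^{-4}\ge cM$. This contradicts (5). Thus $t_j<T$ and $|Y(t_j)|=r/2$.

**Step 5: the displacement persists.** Put $\mathbf n_j=Y(t_j)/|Y(t_j)|$. Since $Y(0)=0$ and $|Y'|\le Cr$, there is $c_0>0$, independent of $j$, such that $t_j\ge c_0$ and
$$\mathbf n_j\cdot Y\ge3r/8\qquad\text{on }S_j=[t_j-c_0,t_j].$$
On $\mathcal G$, (7) then gives $\mathbf n_j\cdot y_t\ge r/8$ throughout $S_j$. ∎

## E Discretization analysis

### E.1 Proof of Theorems 3.1–3.3

The $M$ intervals $S_j$ have length $c_0$ and lie in $[0,T]$. Some time $t_*$ therefore belongs to at least $c_0M/T\ge\sqrt M$ of them. Let $\mathcal J$ be the set of these indices, and put
$$\mathcal H=\{F_{j,\pm}:j\in\mathcal J\}.$$
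Appendix C places $\mathcal H$ in the stated classes. In the original units, $t_*\le\gamma\log d/200$ for MULD and $t_*\le\log d/200$ for MLD.

**Steps.** Run a $K$-step algorithm on $F_0$, with $K\le M^{1/4}$. Say that a query $\rho$ *hits* $j$ if $\int u\,d\rho\in I_j$. Each query hits at most one index. Hence some $j\in\mathcal J$ is hit during the run with probability at most $K/|\mathcal J|\le M^{-1/4}$.

At a query that does not hit $j$, the answers for $F_0$, $F_{j,+}$ and $F_{j,-}$ coincide. Couple the three runs through their internal randomness. The output laws for $F_{j,+}$ and $F_{j,-}$ are then within $M^{-1/4}$ in total variation.

By Proposition D.1, the two target laws are at distance $1-o(1)$. One of the two errors is therefore at least $\frac12-o(1)\ge\frac13$.

**Particles.** Uniformly in $\rho$ and $x$,
$$|D_\rho F_{j,+}(\rho,x)-D_\rho F_{j,-}(\rho,x)|\le CM^{-3}+CrM^{-2}\le M^{-1}.$$
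For any $h\ge0$, the drift of the full particle system is a function of its own past path. Girsanov's theorem therefore bounds the KL divergence between the two joint path laws on $[0,T]$ by $NT/(4\theta M^2)$. This is $o(1)$ for $N\le M$.

The two laws are also reflections of each other. Under either one, the half-spaces $\{\mathbf n_j\cdot y^1_{t_*}>0\}$ and $\{\mathbf n_j\cdot y^1_{t_*}<0\}$ thus each have probability at most $\frac12+o(1)$. The mean-field law gives one of them probability $1-o(1)$, so the error is at least $\frac13$.

Since $M^{1/4}\ge d^{c\kappa}$, all three theorems follow. ∎

### E.2 Proof of Theorem 3.4

In this section $T\ge1$ is an arbitrary rescaled horizon and $h$ is the rescaled stepsize. For a random vector in $\mathbb R^{Nd}$, write $\|Z\|_N^2=\mathbb E|Z|^2/N$. Put
$$f_\rho=\tfrac{\delta F}{\delta\rho}(\rho,\cdot),\qquad U_N(\mathbf x)=NF(\rho_{\mathbf x}),\qquad\mathbf b_t(\mathbf x)=\big(D_\rho F(\mu^X_t,x^i)\big)_{i\le N}.$$
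Then $\nabla_iU_N=D_\rho F(\rho_{\mathbf x},x^i)$. By Assumption 2.2, $\nabla U_N$ is $2$-Lipschitz and $\mathbf b_t$ is $1$-Lipschitz.

If every $f_\rho$ is convex, then $U_N$ is convex, because
$$U_N(\mathbf x')-U_N(\mathbf x)\ge\sum_i\big(f_{\rho_{\mathbf x}}(x'^i)-f_{\rho_{\mathbf x}}(x^i)\big)\ge\langle\nabla U_N(\mathbf x),\mathbf x'-\mathbf x\rangle.$$
Let $\bar{\mathbf x}$ consist of $N$ independent copies of MULD, coupled synchronously with the N-ULA particles $\mathbf x$.

**The empirical force.** This step combines the Bregman divergence of $F$, as in Nitanda (2024), with the replace-one argument of Bousquet and Elisseeff (2002).

Fix $t$, and write $\rho=\mu_t^X$ and $\hat\rho=\rho_{\bar{\mathbf x}_t}$. Let $\hat\rho'$ be obtained from $\hat\rho$ by replacing $X=\bar x^1_t$ with an independent copy $X'$. The function $f_{\hat\rho}-f_{\hat\rho'}$ is $|X-X'|/N$-Lipschitz. Convexity and exchangeability give
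$$\begin{aligned}\mathbb EF(\hat\rho)-F(\rho)&\le\mathbb E\big[f_{\hat\rho}(X)-f_{\hat\rho}(X')\big]\\&=\tfrac12\mathbb E\big[(f_{\hat\rho}-f_{\hat\rho'})(X)-(f_{\hat\rho}-f_{\hat\rho'})(X')\big]\le\frac{m^2}N.\end{aligned}$$
The function
$$\mathcal B(\mathbf x)=U_N(\mathbf x)-NF(\rho)-N\int f_\rho\,d(\rho_{\mathbf x}-\rho)$$
is nonnegative and has a $3$-Lipschitz gradient. Hence $|\nabla\mathcal B|^2\le6\mathcal B$, and
$$\|\nabla U_N(\bar{\mathbf x}_t)-\mathbf b_t(\bar{\mathbf x}_t)\|_N^2\le6m^2/N.\tag{10}$$

**Stability.** The difference $\delta=\mathbf x-\bar{\mathbf x}$ solves $\delta''+\theta\delta'+G=\xi$, where
$$G=\nabla U_N(\mathbf x_t)-\nabla U_N(\bar{\mathbf x}_t),$$
$$\xi=\big[\nabla U_N(\mathbf x_t)-\nabla U_N(\mathbf x_{\underline t})\big]+\big[\mathbf b_t(\bar{\mathbf x}_t)-\nabla U_N(\bar{\mathbf x}_t)\big].$$
For $Q=|\delta|^2+|\delta+2\delta'/\theta|^2$, differentiation gives
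$$\frac\theta4\,Q'=-\Big(|\delta'|^2+\frac2\theta\langle\delta',G\rangle+\langle\delta,G\rangle\Big)+\Big\langle\delta+\frac2\theta\delta',\,\xi\Big\rangle.$$
The expression in parentheses is always at least $-CQ$. If $U_N$ is convex and $\theta^2\ge2$, cocoercivity gives
$$\langle\delta,G\rangle\ge|G|^2/2\ge|G|^2/\theta^2.$$
The expression is then at least $|\delta'+G/\theta|^2\ge0$. With the corresponding value of $\Lambda$, both cases yield
$$\sqrt{Q(t)}\le C\Lambda\int_0^t|\xi|.$$

Let $S=\sup_{t\le T}(\|\delta\|_N+\|\delta'\|_N)$, which is finite. The particle velocities have $\|\cdot\|_N$-norm at most $m+S$. By (10),
$$\|\xi\|_N\le2h(m+S)+\sqrt{6/N}\,m.$$
Minkowski's inequality now gives
$$S\le C\Lambda T\big(hm+hS+mN^{-1/2}\big).$$
If $C\Lambda Th>\frac12$, the theorem is trivial after enlarging its constant, since $m,T\ge1$. Otherwise
$$S\le C\Lambda Tm\,(h+N^{-1/2}).$$

**Total variation.** Compare the joint path law of N-ULA with that of $N$ independent copies of MULD. The reference process has the prescribed Lipschitz force $\mathbf b_t$. Girsanov's theorem, with localization, bounds the KL divergence by
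$$\frac N{4\theta}\int_0^T\|\nabla U_N(\mathbf x_{\underline t})-\mathbf b_t(\mathbf x_t)\|_N^2\,dt\le\frac N{4\theta}\int_0^T\big(\|\xi\|_N+3S\big)^2dt\le CN\Lambda^2T^3m^2\,(h+N^{-1/2})^2.$$
The reference law is a product and the particles are exchangeable. The divergence for one particle is therefore at most $1/N$ of this quantity. Pinsker's inequality completes the proof. ∎

### E.3 Proof of Corollary 3.5

Return to the original units and take $t=\gamma\log d$, so that $\sqrt L\,t=\theta L\log d$. Assumption 2.4 and Grönwall's inequality give $m\le C\sqrt{Ld}\,e^{C\sqrt Lt}$. The error in Theorem 3.4 is then at most $d^{C\kappa}(\sqrt Lh+N^{-1/2})$, which proves the first claim.

Now let $F\in\mathcal C_{\rm sc}(L,d)$. Convexity of $F$, strong convexity of $f_{\delta_0}$ and Assumption 2.4 give
$$F(\rho)-F(\delta_0)\ge\int\Big(\frac{|x|^2}8-L|x|\Big)d\rho\ge\int\frac{|x|^2}{16}\,d\rho-4L^2,$$
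$$F(\mu_0^X)-F(\delta_0)\le L\,\mathbb E\Big(|x_0|+\frac{|x_0|^2}2\Big)\le\frac32Ld.$$
By Itô's formula,
$$\frac{d}{dt}\Big[F(\mu_t^X)+\tfrac12\mathbb E|v_t|^2\Big]=\gamma d-\gamma\,\mathbb E|v_t|^2\le\gamma d.$$
These bounds imply $m^2\le CL^2d\log d$. For $\theta\ge\sqrt2$, Theorem 3.4 therefore bounds the error by
$$C\,L^{5/2}d^{1/2}(\log d)^2\,\big(\sqrt L\,h+N^{-1/2}\big).$$
Choosing $N$ and $h$ to make each term at most $\epsilon/2$, and taking $\lceil t/h\rceil$ steps, gives the second claim. ∎
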